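# Decomposition and Arity in Wrapper Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Grieser and Lange split the task of learning island wrappers from marked text into language learning problems of three types. Solving these problems is sufficient for learning the wrappers. We ask whether it is also necessary, and whether the number of extracted fields matters once it is at least two.

We show that the decomposition loses nothing unless almost all strings that some field admits are powers of a single letter. This boundary is exact.

Beyond the boundary, learnability can depend on the number of fields in every way that its logical complexity permits. For an indexable class of delimiter languages, consider the set of all $n$ for which the $n$-ary wrappers are learnable. The sets that arise are exactly the $\Sigma^0_4$ sets. For classes listed by finite automata, they are exactly the $\Pi^0_3$ sets. Moreover, wrappers of every arity may be learnable although none of the sub-problems can be solved.

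## Motivation and Introduction

A user who trains an extraction system points at places in a document. What the user wants back is a table of strings, say names and e-mail addresses. Two extraction procedures that always return the same table are equally good, even if they find its entries at different places.

The model of Grieser and Lange (2001) has this asymmetry built in. Its targets are the island wrappers of Thomas (1999), whose representation and learnability were also studied by Grieser et al. (2000). The examples show positions, but a hypothesis is judged by the strings it extracts. Document spanners (Fagin et al. 2015), by contrast, are compared by positions.

Grieser and Lange reduce wrapper learning to three kinds of sub-problems. They concern the first delimiter, the last delimiter, and the two delimiters between neighbouring fields. Grieser and Lange compare these sub-problems with one another and give sufficient conditions for solving one of them. They do not address the reverse direction:

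*If the wrappers can be learned, can the sub-problems be solved?*

The meaning of every negative result about the sub-problems depends on the answer. A positive answer would also show that a third or fourth field never changes learnability.

We first prove that the extracted strings determine the marked positions, unless almost all values of some field are powers of one letter (Theorem 3). Hence the answer is positive for ordinary delimiters such as HTML tags (Theorem 4). For every set of values excluded by this condition, the answer is negative (Theorem 6).

We then determine how far the decomposition can fail (Theorem 7). For instance, there is a single class of regular delimiter languages whose $n$-ary wrappers are learnable exactly when $n$ is prime. In particular, extracting more fields can make learning possible.

Our learning-theoretic tool is the tell-tale method of Angluin (1980). The level $\Sigma^0_4$ is known from Beros (2014), who proved that text learnability of uniformly r.e. families is $\Sigma^0_4$-complete. Here the class is fixed and only the arity varies, and every combination of delimiters from the class is a legitimate target.

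## Preliminaries

Let $\Sigma$ be a finite alphabet with at least two letters. A number $\delta\ge1$ is a *period* of a string $w$ if any two letters of $w$ at distance $\delta$ are equal. In particular, every $\delta\ge|w|$ is a period.

A class of languages is *indexable* if it has an enumeration with uniformly decidable membership. A *text* for a set is an infinite sequence that lists exactly its elements. A *learner* is an algorithm that maps the initial segments of a text to hypotheses. An indexable class belongs to *LimTxt* if some learner converges to a correct hypothesis on every text for every member (Gold 1967).

A function is *limit computable* if it is the pointwise limit of a uniformly computable sequence of functions. Equivalently, it is computable with the halting problem $\emptyset'$ as an oracle. For this fact and for the arithmetical hierarchy, see Soare (1987).

We need Angluin's theorem for learning up to an equivalence. Let $(E_j)_{j\in\mathbb N}$ be a uniformly decidable family of non-empty sets, and let $\approx$ be an equivalence relation on the indices. A *tell-tale* for $j$ is a finite set $F_j\subseteq E_j$ such that $F_j\subseteq E_k\subseteq E_j$ implies $k\approx j$. Tell-tales are *enumerable* if some procedure enumerates one for each given $j$. The following proof is Angluin's.

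**Lemma 1**

*(i) Suppose that a learner converges on all texts for all $E_j$, and that its final hypotheses on texts for $E_j$ and $E_k$ differ unless $j\approx k$. Then tell-tales are enumerable.*

*(ii) If tell-tales are enumerable, then some learner converges, on every text for every $E_k$, to an index $j\approx k$.*

*Proof.* (i) Compute a text $e_0,e_1,\dots$ for $E_j$ and put $\sigma_0=e_0$. Given $\sigma_s$, search for an extension $\tau$ by elements of $E_j$ on which the hypothesis changes. If one is found, put $\sigma_{s+1}=\tau e_{s+1}$. Enumerate the elements of all $\sigma_s$ into $F_j$.

Some search never ends, since otherwise we obtain a text on which the learner diverges. Let $\sigma$ be the last sequence built. If $F_j\subseteq E_k\subseteq E_j$, then $\sigma$ extends to texts for both sets, and the final hypotheses on these texts agree. Hence $j\approx k$.

(ii) After $s$ data, output the least $j\le s$ such that $E_j$ contains the data and the data contain the part of $F_j$ enumerated in $s$ steps. Output $0$ if there is none. On a text for $E_k$, this converges to the least $j$ with $F_j\subseteq E_k\subseteq E_j$. □

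For LimTxt, the relation $\approx$ is equality of languages. In particular, a class is not in LimTxt if one of its members is the union of an ascending chain of proper sublanguages from the class. We call this the *chain argument*.

## Island Wrappers and Their Examples

For $L\subseteq\Sigma^+$, let $V(L)$ be the set of non-empty strings that have no substring in $L$. Grieser and Lange write $\tilde\Sigma_L^+$ for this set. Put $G(L)=V(L)\cup\{\varepsilon\}$. We call $L$ a *delimiter language* if $L$ and $V(L)$ are non-empty, which ensures that examples exist.

An *$n$-ary island wrapper* is a tuple $W=(L_1,R_1,\dots,L_n,R_n)$ of delimiter languages. Its sets of *values* are $V_i=V(R_i)$. Its sets of *separators* are
$$U_0=\Sigma^*L_1,\qquad U_i=R_i\,G(L_{i+1})\,L_{i+1}\quad(0<i<n),\qquad U_n=R_n\Sigma^*.$$
Its set of *examples* is
$$Ex(W)=U_0\times V_1\times U_1\times\dots\times V_n\times U_n.$$
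An example $\langle u_0,v_1,\dots,v_n,u_n\rangle$ marks the tuple $\langle v_1,\dots,v_n\rangle$ in the document $u_0v_1\cdots v_nu_n$. Let $S_W(d)$ be the set of all tuples that examples for $W$ mark in $d$. Wrappers $W$ and $W'$ are *equivalent* if $S_W=S_{W'}$. Primed symbols always refer to $W'$.

We allow the gap between two delimiters to be empty. To forbid this, put $G(L)=V(L)$ instead, and all proofs below remain valid as written. Requiring non-empty margins at the two ends of a document does not change which wrappers are equivalent.

Equivalent wrappers may have different examples. Over $\{a,b\}$, both $(\{b\},\{b,ab\})$ and $(\{b,ba\},\{b\})$ extract the non-empty strings among $a^k$ and $a^{k-1}$ from each substring $ba^kb$. They find $a^{k-1}$ at different places. The next definition excludes this effect.

**Definition 1** A delimiter language $R$ is *diverse* if $V(R)\setminus c^+$ is infinite for every letter $c$.

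For instance, over the usual character set, a delimiter language is diverse if all its strings contain the symbol `<`.

We say that a set $V$ *pins* a pair $(c,c')$ of letters if, for every $\Delta\ge 1$, there is $v\in V$ such that neither $cv$ nor $vc'$ has a period $\le\Delta$.

**Lemma 2** *Let $R$ be diverse and $V=V(R)$. Then (i) or (ii) holds.*

*(i) $V$ pins every pair of letters.*

*(ii) There are letters $e\ne e'$ with $e^+\cup e'^+\subseteq V$ such that $V$ pins every pair $(c,c')$ with $\{c,c'\}\neq\{e,e'\}$. Moreover, every letter begins some string in $R$.*

*Proof.* If the least periods of the strings in $V$ are unbounded, then (i) holds. So suppose that they are bounded. Then there are finitely many strings $\pi$ such that every member of $V$ is a prefix of some $\pi^\omega=\pi\pi\cdots$. Call $\pi$ *recurrent* if $\pi^\omega$ has infinitely many prefixes in $V$. In that case all non-empty substrings of $\pi^\omega$ belong to $V$. All but finitely many members of $V$ are prefixes of $\pi^\omega$ for a recurrent $\pi$.

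Suppose that some recurrent $\pi$ contains two different letters. Given $c$, $c'$ and $\Delta$, choose an occurrence in $\pi^\omega$ of a string $v$ of length $m\ge\Delta+|\pi|$ that is preceded by a letter other than $c$ and followed by a letter other than $c'$. If $vc'$ had a period $\delta\le\Delta$, then
$$c'=v[m+1-\delta]=v[m+1-\delta-|\pi|]=v[m+1-|\pi|].$$
The last letter is the one that follows $v$ in $\pi^\omega$, a contradiction. The argument for $cv$ is symmetric, so (i) holds.

Otherwise every recurrent $\pi$ is a power of a letter. By diversity, $e^+\cup e'^+\subseteq V$ for two letters $e\ne e'$. If $\{c,c'\}\ne\{e,e'\}$, choose $f\in\{e,e'\}\setminus\{c,c'\}$. The strings $f^\Delta$ show that $(c,c')$ is pinned. Finally, suppose that no string in $R$ begins with $c$, and choose $f\in\{e,e'\}\setminus\{c\}$. Then all strings $cf^m$ belong to $V$, which contradicts the bound on periods. □

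**Theorem 3** *Let $W$ and $W'$ be equivalent $n$-ary wrappers. If $R_1,\dots,R_n$ are diverse, then $Ex(W)=Ex(W')$.*

*Proof.* The set $V_i$ consists of the $i$-th components of the extracted tuples. Hence $V_i=V_i'$, and the hypothesis is symmetric in $W$ and $W'$. We prove $U_k=U_k'$ by induction on $k$. By symmetry, it suffices to show that a given $u_k\in U_k$ lies in $U_k'$.

We complete $u_k$ to an example $\langle u_0,v_1,\dots,v_n,u_n\rangle$ for $W$. The separators are chosen first, and $\Delta$ denotes their total length. The values are chosen afterwards. Components not specified below are arbitrary.

By equivalence, $W'$ has an example $\langle u'_0,v_1,\dots,v_n,u'_n\rangle$ with the same document and the same values. The two marked occurrences of $v_i$ are displaced by
$$\delta_i=|u'_0\cdots u'_{i-1}|-|u_0\cdots u_{i-1}|,\qquad|\delta_i|\le\Delta.$$
Let $c$ be the last letter of $u_{i-1}$ and $c'$ the first letter of $u_i$. If $\delta_i>0$, then $v_ic'$ has period $\delta_i$. If $\delta_i<0$, then $cv_i$ has period $-\delta_i$. So whenever $V_i$ pins $(c,c')$, a suitable choice of $v_i$ forces $\delta_i=0$.

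Suppose $k<n$, and apply Lemma 2 to $R_{k+1}$. In case (i), take any $u_{k+1}$. In case (ii), take one that begins with the last letter of $u_k$. Either way the relevant pair is pinned, so we can force $\delta_{k+1}=0$.

Suppose $k>0$, and let $c'$ be the first letter of $u_k$. If some $u_{k-1}\in U_{k-1}$ ends with a letter $c$ such that $V_k$ pins $(c,c')$, we use it to force $\delta_k=0$. Otherwise Lemma 2 shows that $c'^+\subseteq V_k$ and that no string in $U_{k-1}$ ends with $c'$. By induction, no string in $U'_{k-1}$ does either. Take any $u_{k-1}$ and put $v_k=c'^{\Delta}$. Now $\delta_k<0$ would make $u_{k-1}$ end with $c'$, and $\delta_k>0$ would make $u'_{k-1}$ end with $c'$. So again $\delta_k=0$.

The choices on the two sides of $u_k$ concern different components. Together they give $u_k=u'_k\in U'_k$. □

## Learning Wrappers of a Given Arity

From now on, $\mathcal C$ is an indexable class of delimiter languages. A wrapper is *over* $\mathcal C$ if all its delimiter languages belong to $\mathcal C$. A *marked text* for $W$ is a text for $Ex(W)$. A learner *learns* $W$ if, on every marked text for $W$, it converges to a description of an equivalent wrapper.

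**Definition 2** The *arity spectrum* $\mathrm{Spec}(\mathcal C)$ is the set of all $n\ge1$ such that some learner learns all $n$-ary wrappers over $\mathcal C$.

Apply Lemma 1 to the sets $Ex(W)$, with equivalence of wrappers as $\approx$. It shows that $n\in\mathrm{Spec}(\mathcal C)$ iff the $n$-ary wrappers over $\mathcal C$ have enumerable tell-tales.

### When the decomposition loses nothing

With a new symbol $\#$, Grieser and Lange (2001) consider the languages
$$T_1(L)=\Sigma^*L,\qquad T_2(R)=V(R)\,\#\,R\,\Sigma^*,\qquad T_3(R,L)=V(R)\,\#\,R\,G(L)\,L,$$
together with $T_0(L)=L$. The problem $LP_k(\mathcal C)$ is *solvable* if the languages $T_k$ with arguments from $\mathcal C$ form a class in LimTxt. The *sub-problems for arity $n$* are $LP_1(\mathcal C)$, $LP_2(\mathcal C)$ and, if $n\ge2$, $LP_3(\mathcal C)$.

Part (i) of the next theorem is their decomposition, and part (ii) is its converse.

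**Theorem 4**

*(i) If the sub-problems for arity $n$ are solvable, then $n\in\mathrm{Spec}(\mathcal C)$.*

*(ii) If all languages in $\mathcal C$ are diverse and $n\in\mathrm{Spec}(\mathcal C)$, then the sub-problems for arity $n$ are solvable.*

*Proof.* Writing examples as $\langle u_0,v_1\#u_1,\dots,v_n\#u_n\rangle$, we have
$$Ex(W)=T_1(L_1)\times T_3(R_1,L_2)\times\dots\times T_3(R_{n-1},L_n)\times T_2(R_n).$$

(i) A product of non-empty tell-tales for the factors is a tell-tale for $W$.

(ii) Given a language $T$ from one of the sub-problems, choose an $n$-ary wrapper $W$ over $\mathcal C$ that has $T$ as a factor. Enumerate a tell-tale $F_W$, and let $F$ be its projection to that factor. Suppose $F\subseteq T'\subseteq T$ for a language $T'$ from the same sub-problem.

Different factors use different places of the wrapper. Hence replacing $T$ by $T'$ gives the example set of a wrapper $W'$ over $\mathcal C$, and $F_W\subseteq Ex(W')\subseteq Ex(W)$. So $W'$ is equivalent to $W$, and Theorem 3 gives $T'=T$. Thus $F$ is a tell-tale for $T$. □

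**Corollary 5** *If all languages in $\mathcal C$ are diverse, then $\mathrm{Spec}(\mathcal C)$ is $\emptyset$, $\{1\}$ or $\{1,2,3,\dots\}$.*

All three cases occur. Let $\Sigma=\{a,b,c\}$, and let $k$ range over $\mathbb N\cup\{\infty\}$. For the languages $\{ca^j\mid j\le k\}$, the chain argument rules out $LP_1$. For the languages $\{c^{j+1}\mid j\le k\}$, it rules out $LP_3$, while $T_1$ and $T_2$ do not depend on $k$. For the class $\{\{c\}\}$, every arity is learnable.

Diversity is a condition on the sets of values. No weaker condition on these sets suffices.

**Theorem 6** *Let $R$ be a delimiter language that is not diverse. Then there are an indexable class $\mathcal C$ of regular languages and an $n\in\{1,2\}$ with the following properties.*

*(i) $V(X)=V(R)$ for all $X\in\mathcal C$.*

*(ii) $n\in\mathrm{Spec}(\mathcal C)$, but some sub-problem for arity $n$ is unsolvable.*

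*Proof.* Put $V=V(R)$, and fix a letter $c\in V$ such that $V\setminus c^+$ is finite. Since $V$ is closed under non-empty substrings, either $V$ is finite or $c^+\subseteq V$.

Let $B$ consist of the strings in $\Sigma^+\setminus V$ all of whose proper non-empty substrings lie in $V$. This set is finite. That is clear for finite $V$. For infinite $V$, the two maximal proper substrings of a sufficiently long member would be powers of $c$, so the member itself would lie in $c^+\subseteq V$.

Every $X$ with $B\subseteq X\subseteq\Sigma^*B\Sigma^*$ satisfies $V(X)=V$. Fix $w\in B$. In both cases below, $\mathcal C=\{X_k\mid k\in\mathbb N\cup\{\infty\}\}$.

*Case 1: $V$ is finite.* Choose a string $z$ that contains $wvwcwv'w$ for all $v,v'\in V$, and put $X_k=B\cup\{zc^j\mid j\le k\}$. From a document containing $z$, every binary wrapper over $\mathcal C$ extracts all of $V\times V$. On other documents it behaves like $(B,B,B,B)$. So all binary wrappers over $\mathcal C$ are equivalent, and $2\in\mathrm{Spec}(\mathcal C)$. However, the infinite language $T_3(X_\infty,X_0)$ is the union of the ascending chain of finite languages $T_3(X_k,X_0)$, $k\in\mathbb N$.

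*Case 2: $c^+\subseteq V$.* Choose a string $z$ that contains $w$ and contains $wvw$ for all $v\in V\setminus c^+$. Put $X_k=c^*(B\cup\{zc^j\mid j\le k\})$.

Let $\langle u_0,v,u_1\rangle$ be an example for $(X_\infty,X_\infty)$. We claim that $(X_0,X_0)$ extracts $v$ from the same document. Since $X_\infty\Sigma^*=X_0\Sigma^*$, only the case $u_0=uzc^j$ needs attention. If $v\notin c^+$, then $v$ is extracted inside $z$. If $v\in c^+$, use the example $\langle uz,v,c^ju_1\rangle$. So all unary wrappers over $\mathcal C$ are equivalent, and $1\in\mathrm{Spec}(\mathcal C)$.

No string in $B\cup\{z\}$ is a power of $c$. Hence, for each finite $k$, the strings in $T_1(X_k)$ end with boundedly many letters $c$. This is false for their union $T_1(X_\infty)$, so the chain argument applies. □

### The possible arity spectra

Without diversity, the three possibilities of Corollary 5 give way to the following classification.

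**Theorem 7** *Let $Q$ be a set of positive integers.*

*(i) $Q$ is the arity spectrum of an indexable class iff $Q\in\Sigma^0_4$. The class can be chosen to consist of regular languages.*

*(ii) $Q$ is the arity spectrum of a class given by an r.e. list of finite automata iff $Q\in\Pi^0_3$.*

We carry out the construction over $\Sigma=\{a,b\}$. For a larger alphabet, take preimages under the map that sends every letter other than $a$ to $b$. All values below are powers of $a$, so equivalence and tell-tales transfer in both directions.

**The languages.** A string containing $b$ has a unique form $a^p\beta a^q$ in which $\beta$ begins and ends with $b$. We call $p$ its *head*, $\beta$ its *core* and $q$ its *tail*. Let $D$ be the set of cores whose number of $b$'s is different from two.

An odd number is *plain* if its last decimal digit is 1, 3 or 5. It is *critical* if that digit is 7, and a *label* if it is 9. Every positive even number is a sum of two plain numbers. Let $P$ consist of $0$, the plain numbers and the critical numbers. For a finite set $Z$ of labels and a set $D'$ of cores, put
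$$[Z,D']=\{a^p\beta a^q\mid p,q\in P\cup Z,\ \beta\in D'\}.$$

A *gadget* is a triple $g=(m,x,y)$ of natural numbers with $m\ge1$, and $m(g)=m$ is its *length*. Fix a computable injection $\mathrm{code}$ from finite tuples of natural numbers to $\mathbb N$ whose value is at least as large as each component. Define the pairwise different numbers
$$t_{g,h}=10\,\mathrm{code}(m,x,y,h)+7\quad(1\le h\le m),$$
$$\ell_x=10\,\mathrm{code}(x)+9,\qquad\ell_{g,s}=10\,\mathrm{code}(m,x,y,s)+9.$$
We write $t_h$ for $t_{g,h}$ when $g$ is understood.

Let $J$ and $A$ be r.e. sets of gadgets, and fix an enumeration of $A$. For $g=(m,x,y)$, put $Z_g=\{\ell_x\}$ if $g\notin A$, and $Z_g=\{\ell_x,\ell_{g,s}\}$ if $g$ first appears in $A$ at step $s$. Define
$$\begin{aligned}
K_x&=[\{\ell_x\},D],\\
M_g&=K_x\setminus\bigcup_{1\le h<m}\bigl(a^{t_h}baba^{t_h}ba^*\ \cup\ a^*ba^{t_h}baba^{t_{h+1}}\bigr),\\
N_g&=[Z_g,\ D\cup\{ba^{t_1}b\}]\setminus\bigl(\Sigma^*ba^{t_1}\cup a^{t_m}b\Sigma^*\bigr).
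\end{aligned}$$
The class $\mathcal C(J,A)$ consists of all $K_x$ and of all $M_g$ and $N_g$ with $g\in J$.

Membership in $Z_g$ is uniformly decidable, because $\ell_{g,s}$ reveals the step $s$. Hence the class is indexable. Its members are regular, and for $A=\emptyset$ automata for them can be listed effectively. Each member $X$ contains $b$ and no power of $a$, so $V(X)=a^+$.

The idea is that a value can slide within its block of $a$'s. As the first delimiter, $N_g$ can push the first value to the left. The languages $M_g$ pass this push from field to field. As the last delimiter, $N_g$ resists the push if it arrives in field $m(g)$. Anywhere else in the wrapper, $N_g$ is given away by its additional core.

Each member $X$ was obtained from a language $[Z,D']$ by removing zero or more strings. We call this language its *hull* $\hat X$, and we write $Z(X)=Z$. For a wrapper $W$ over $\mathcal C(J,A)$, let $\hat U_i\supseteq U_i$ be the separator sets obtained by replacing all delimiter languages with their hulls. Thus $\hat U_0$ consists of all strings that contain $b$ and have a tail in $P\cup Z(L_1)$. The set $\hat U_n$ is described symmetrically. For $1\le h<m(g)$, put
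$$\beta_{g,h}=baba^{t_h}bab,\qquad w_{g,h}=a^{t_h}\beta_{g,h}\,a^{t_{h+1}}.$$

**Lemma 8** *A string $u\in\hat U_i$ lies outside $U_i$ iff one of the following holds for some gadget $g$. We then say that $g$ blocks $u$ in $W$.*

*(B1) $i<n$, $L_{i+1}=N_g$, and $u$ has tail $t_{g,1}$.*

*(B2) $i>0$, $R_i=N_g$, and $u$ has head $t_{g,m(g)}$.*

*(B3) $0<i<n$, $R_i=L_{i+1}=M_g$, and $u=w_{g,h}$ for some $h$.*

*Proof.* Every delimiter contains $b$. So a separator that ends with a delimiter has the same tail as that delimiter, and likewise for heads. Hence (B1) and (B2) each imply $u\notin U_i$. Under (B3), the four $b$'s of $u$ would have to be divided between the delimiters as $1+3$ or $3+1$. In both cases the delimiter with three $b$'s has been removed from $M_g$.

Conversely, let $u\in\hat U_i$ be unblocked. If $i=0$ and $u$ has tail $q$, then $ba^q\in L_1$, so $u\in U_0$. The case $i=n$ is symmetric.

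Let $0<i<n$. By moving inner $a$'s into the gap, write $u=(a^p\rho)\,a^e\,(\lambda a^q)$. Here $\rho$ and $\lambda$ are cores, $a^p\rho\in\hat R_i$, $a^e\in G(L_{i+1})$ and $\lambda a^q\in\hat L_{i+1}$. Since (B1) and (B2) fail, this shows $u\in U_i$ except in two cases.

In the first case, $R_i=M_g$ and $a^p\rho=a^{t_h}baba^{t_h}b$. Then write
$$u=(a^{t_h}b)\;a\;(ba^{t_h}ba^e\lambda a^q).$$
The first factor lies in $R_i$. The last factor has at least three $b$'s, so it lies in $\hat L_{i+1}$. Suppose that it is not in $L_{i+1}$. Its head is $0$ and (B1) fails, so $L_{i+1}=M_{g'}$ and the factor equals $ba^{t_{g',h'}}baba^{t_{g',h'+1}}$ for some $g',h'$. This forces $(g',h')=(g,h)$ and gives (B3), a contradiction.

In the second case, $L_{i+1}=M_g$ and $\lambda a^q=ba^{t_h}baba^{t_{h+1}}$. Then write
$$u=(a^p\rho a^eba^{t_h}b)\;a\;(ba^{t_{h+1}}).$$
The last factor lies in $L_{i+1}$. As before, the first factor lies in $R_i$ unless $R_i=M_g$ and it equals $a^{t_h}baba^{t_h}b$. That would again give (B3). □

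**Proposition 9** *For every $n\geq1$, statements (i) and (ii) are equivalent.*

*(i) $n\in\mathrm{Spec}(\mathcal C(J,A))$.*

*(ii) There is a limit computable $f:\mathbb N\to\mathbb N$ such that $y\le f(x)$ for all $(n,x,y)\in J\setminus A$.*

*Proof that (i) implies (ii).* For $g=(n,x,y)\in J\setminus A$, consider the $n$-ary wrappers
$$W_x=(K_x,\dots,K_x),\qquad W_g=(N_g,M_g,\dots,M_g,N_g).$$
Since $Z_g=\{\ell_x\}$, the sets $\hat U_i$ of $W_g$ are the separator sets of $W_x$. Hence $Ex(W_g)\subseteq Ex(W_x)$. By Lemma 8, every example in the difference has a document longer than $y$.

The two wrappers are not equivalent. To see this, choose $k>\max_ht_h$ and let
$$d=b\,a^{k+t_1}\beta_{g,1}\,a^{k+t_2}\beta_{g,2}\cdots\beta_{g,n-1}\,a^{k+t_n}\,b.$$
The wrapper $W_x$ extracts $\langle a^k,\dots,a^k\rangle$ from $d$, using the separators $b$, $a^{t_h}\beta_{g,h}$ for $1\le h<n$, and $a^{t_n}b$.

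Suppose that $W_g$ extracts this tuple. Every separator contains $b$, and $d$ has exactly $n$ maximal blocks of at least $k$ letters $a$. So the $h$-th value lies in the $h$-th such block. Let $q_h$ and $p_h$ count the letters of this block before and after the value. Both numbers are zero or odd, and their sum $t_h$ is odd. Hence one is $0$ and the other is $t_h$. By (B1), $p_1=t_1$. By (B3), $p_h=t_h$ implies $p_{h+1}=t_{h+1}$. Thus $p_n=t_n$, which (B2) forbids.

Now let $f(x)$ be the greatest length of a document in the enumerated tell-tale for $W_x$, or $0$ if that set is empty. This function is limit computable. If $y>f(x)$, the tell-tale would be contained in $Ex(W_g)$, and the two wrappers would be equivalent. Hence $y\le f(x)$.

*Proof that (ii) implies (i).* Let $f=\lim_sf_s$ be a computable approximation. Given an $n$-ary wrapper $W$ over the class, let $x$ be the number with $\ell_x\in Z(L_1)$. Let $\Gamma$ consist of the gadgets $g$ for which $N_g$ occurs in $W$, and of the gadgets $(n,x,y)$ with $y\le f_s(x)$ for some $s$. The *test strings* are:

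- $a^pbaba^q$, where each of $p,q$ is $0$, a label of a language in $W$, or a number $t_{g,h}$ with $g\in\Gamma$;
- $ba^{t_{g,1}}bab$ and $baba^{t_{g,1}}b$, for $g\in\Gamma$;
- all $w_{g,h}$ with $g\in\Gamma$.

There are finitely many test strings, and they can be enumerated from an index of $W$. For each $i$ and each test string $u\in U_i$, put one example for $W$ with $u_i=u$ into $F_W$. We show that $F_W$ is a tell-tale.

Let $W'$ be an $n$-ary wrapper over the class with $F_W\subseteq Ex(W')\subseteq Ex(W)$. Then $U'_i\subseteq U_i$, and these two sets contain the same test strings.

*Step 1: The sets $\hat U_i$ and $\hat U_i'$ agree.* For every label $\ell$ and gadget $g$, the definitions give the following equivalences, and the same holds for $W'$:
$$\begin{aligned}
baba^\ell\in U_i&\iff\ell\in Z(L_{i+1})&&(i<n),\\
a^\ell bab\in U_i&\iff\ell\in Z(R_i)&&(i>0),\\
ba^{t_{g,1}}bab\in U_i&\iff R_i=N_g&&(0<i<n),\\
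baba^{t_{g,1}}b\in U_i&\iff L_{i+1}=N_g&&(0<i<n).
\end{aligned}$$
For the last two, note that one delimiter must have exactly two $b$'s, and that no delimiter has the core $bab$.

Consequently, corresponding languages of $W$ and $W'$ have the same labels. Also, at every place other than the first and the last, $W$ has $N_g$ iff $W'$ does. Hence $\hat U_i=\hat U'_i$ for all $i$. We also obtain:

(∗) If $g\notin\Gamma$, then $N_g$ can occur in $W'$ only as $L'_1$ or $R'_n$. If moreover $m(g)=n$, then $L'_1\ne N_g$.

For the second assertion, suppose that $L'_1=N_g$ and $m(g)=n$. Then $g\in J$ and $Z_g=Z(L_1)$, so $g=(n,x,y)$ for some $y$. If $g\in A$, its label $\ell_{g,s}$ forces $L_1=N_g$. If $g\notin A$, then $y\le f(x)$. In both cases $g\in\Gamma$.

*Step 2: No $g\in\Gamma$ blocks a string $u\in U_i$ in $W'$.* Under (B3), $u$ itself would be a test string in $U_i\setminus U'_i$. Under (B1), $u$ has tail $t_{g,1}$, so $L_{i+1}\ne N_g$. Then $baba^{t_{g,1}}$ would be a test string in $U_i\setminus U'_i$. The case (B2) is symmetric.

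*Step 3: Every example for $W$ can be moved to an example for $W'$.* Let $\langle u_0,v_1,\dots,v_n,u_n\rangle\in Ex(W)$. For $1\le i\le n$, let $q_i$ be the tail of $u_{i-1}$, let $p_i$ be the head of $u_i$, and put $s_i=q_i+p_i$. Since $v_i\in a^+$, replacing $(q_i,p_i)$ by another pair with the same sum changes neither the document nor the values. We do so by the following rules.

(a) If $s_i$ is positive and even, use two plain numbers.

(b) If $s_i=t_{g,h}$ with $g\notin\Gamma$, use $(0,s_i)$ when $L'_1=N_g$ and $h=i$, and use $(s_i,0)$ otherwise.

(c) In all other cases, keep $(q_i,p_i)$.

All changed exponents lie in $P$, so the new separators $u'_i$ belong to $\hat U_i=\hat U'_i$. Suppose that some $g$ blocks some $u'_i$ in $W'$.

If $g\in\Gamma$, rules (a) and (b) never produce a number $t_{g,h}$. So the exponents responsible for the block are unchanged, as is the core. Then $g$ also blocks $u_i$, contrary to Step 2.

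Let $g\notin\Gamma$. Under rule (c), one of $q_i,p_i$ is $0$ and the other is $s_i$. Hence a number $t_{g,h}$ can occur in a resulting pair only through rule (b). There are three cases.

- Under (B1), (∗) gives $i=0$ and $L'_1=N_g$, and we have $s_1=t_{g,1}$. But then rule (b) gave $u'_0$ the tail $0$.
- Under (B3), the head $t_{g,h}$ of $u'_i$ shows that $L'_1=N_g$ and $h=i$. Its tail shows that $s_{i+1}=t_{g,i+1}$. But then rule (b) gave $u'_i$ the tail $0$.
- Under (B2), (∗) gives $i=n$. The head $t_{g,m(g)}$ of $u'_n$ shows that $L'_1=N_g$ and $m(g)=n$, which (∗) excludes.

Each case is contradictory. By Lemma 8, the new tuple is an example for $W'$. Thus $S_W(d)\subseteq S_{W'}(d)$ for every $d$. The reverse inclusion follows from $Ex(W')\subseteq Ex(W)$. □

*Proof of Theorem 7.* We use two classical results (see Soare 1987, Chapter IV). The index set of the finite r.e. sets is $\Sigma^0_2$-complete. The index set of the recursive sets is $\Sigma^0_3$-complete, and this theorem of Rogers holds relative to any oracle.

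(i) For an indexable class, inclusion between example sets and equivalence of wrappers are $\Pi^0_1$ relations. Let $F$ be an r.e. set, given by an index. Finiteness of $F$ is $\Sigma^0_2$, and $F\subseteq Ex(W)$ is $\Pi^0_1$. The condition that every $W'$ with $F\subseteq Ex(W')\subseteq Ex(W)$ is equivalent to $W$ is $\Pi^0_2$. So it is a $\Sigma^0_4$ property of $n$ that some procedure enumerates a tell-tale for every $n$-ary $W$.

Conversely, let $Q\in\Sigma^0_4$. By Rogers' theorem relative to $\emptyset'$, there are uniformly $\Sigma^0_2$ sets $H_n$ such that $n\in Q$ iff $H_n$ is computable from $\emptyset'$. Choose uniformly r.e. sets $Y_{n,x}$ such that $x\in H_n$ iff $Y_{n,x}$ is finite.

Let $J$ contain all gadgets. Declare $(n,x,y)\notin A$ iff no new element enters $Y_{n,x}$ after step $y$, and either $y=0$ or a new element enters at step $y$. Then $A$ is r.e. There is exactly one $y$ with $(n,x,y)\notin A$ if $x\in H_n$, and there is none otherwise.

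If $\emptyset'$ computes $H_n$, it can decide whether this $y$ exists and then find it. This gives a bound $f$ as in Proposition 9. Conversely, given such a bound, $\emptyset'$ decides whether $x\in H_n$ by examining all $y\le f(x)$. Hence $\mathrm{Spec}(\mathcal C(J,A))=Q$.

(ii) For a class listed by automata, inclusion between example sets is decidable. So it is a $\Pi^0_1$ property of an explicitly given finite set to be a tell-tale for $W$. If tell-tales exist, they are enumerable: start with the empty set, and add the next example for $W$ whenever the current set is refuted. This process adds finitely many examples, because every finite subset of $Ex(W)$ that contains a tell-tale is itself one. Therefore $n$ is in the spectrum iff every $n$-ary wrapper has a tell-tale, which is a $\Pi^0_3$ condition.

Conversely, let $Q\in\Pi^0_3$. Choose uniformly r.e. sets $Y_{n,x}$ such that $n\in Q$ iff $Y_{n,x}$ is finite for all $x$. Put $J=\{(n,x,y)\mid y\in Y_{n,x}\}$ and $A=\emptyset$. For $n\in Q$, the function $f(x)=\max(Y_{n,x}\cup\{0\})$ is a limit computable bound. For $n\notin Q$, there is no bound at all. Proposition 9 completes the proof. □

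The same construction separates wrapper learning from all four language learning problems at once.

**Corollary 10** *There is a class $\mathcal C$, given by an r.e. list of finite automata, with the following properties.*

*(i) For every $n\ge1$, the $n$-ary wrappers over $\mathcal C$ are learnable from marked text.*

*(ii) None of $LP_0(\mathcal C),\dots,LP_3(\mathcal C)$ is solvable.*

*Proof.* Take $\mathcal C=\mathcal C(J,\emptyset)$ with $J=\{(m,0,0)\mid m\ge1\}$. Proposition 9 with $f=0$ gives (i). For $g=(m,0,0)$ with $m\ge2$, the definitions and Lemma 8 give
$$M_g\subsetneq K_0,\qquad T_1(N_g)\subsetneq T_1(K_0),\qquad T_2(N_g)\subsetneq T_2(K_0),\qquad T_3(M_g,M_g)\subsetneq T_3(K_0,K_0).$$
In each inclusion, all missing strings are longer than $m$. Since $m$ is arbitrary, none of the four languages on the right has a tell-tale in its class. □
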